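\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\xm}{x_{n+\frac12}}

\title{A Short Analysis of the Randomized Midpoint Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized midpoint method of Shen and Lee samples from a density
$p^*\propto\exp(-f(x))$ on $\R^d$ by discretizing the underdamped Langevin
diffusion. For $m$-strongly convex $f$ with $L$-Lipschitz gradient, they proved
that $\tilde O(\kappa^{7/6}/\epsilon^{1/3}+\kappa/\epsilon^{2/3})$ steps bring
the 2-Wasserstein error below $\epsilon\sqrt{d/m}$, where $\kappa=L/m$. We give
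a self-contained proof of this theorem in about two pages. It compares the
algorithm with one stationary diffusion and expands one square. It needs no
moment bounds for the iterates and no separate estimate of the bias. The proof
also gives more: the term $\kappa^{7/6}/\epsilon^{1/3}$ can be dropped, with no
change to the algorithm.
\end{abstract}

\section{Introduction}

This paper concerns the number of gradient evaluations needed to sample from a
density $p^*\propto e^{-f}$ on $\R^d$, a basic task in Bayesian statistics and
machine learning. We work in the usual setting
$mI_d\preceq\nabla^2f\preceq LI_d$, with condition number $\kappa=L/m$. A sample
from $p^*$ lies within root mean square distance $\sqrt{d/m}$ of the minimizer
of $f$. Following Shen and Lee \cite{SL}, we measure the error on this scale and
ask for a random point $X$ with
\[
W_2(X,Y)\le\epsilon\sqrt{d/m},\qquad Y\sim p^*.
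\]

The main result of \cite{SL}, their Theorem 3, is that the randomized midpoint
method finds such a point in
$\tilde O(\kappa^{7/6}/\epsilon^{1/3}+\kappa/\epsilon^{2/3})$ steps. Its proof
restarts an exact diffusion from every iterate and bounds the bias and the
variance of one step relative to that diffusion. These bounds involve the
velocity and the gradient at the iterate, so two further energy arguments are
needed to control those quantities along the run. The resulting estimates depend
on the final error, and a bootstrap closes the loop.

We replace all of this by a single one-step inequality. It shows that, for every
step size $h\le\frac1{20}$,
\[
W_2(x_N,Y)^2\le\left(3e^{-Nh/(2\kappa)}+16h^3\right)\frac dm .
\]
This gives the theorem of \cite{SL} with the same algorithm, starting point,
step size and number of iterations. It also allows a step size that does not
depend on $\kappa$, and then $\tilde O(\kappa/\epsilon^{2/3})$ steps suffice for
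all $0<\epsilon<1$. We are not aware of an earlier proof of the latter bound for
this algorithm. (See Table \ref{tab:steps}.)

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
\textbf{Algorithm} & \textbf{Number of Steps}\\
\hline\hline
Overdamped, Euler \cite{PW} & $\tilde O(\kappa/\epsilon)$\\
\hline
Underdamped, exponential Euler \cite{CCBJ} & $\tilde O(\kappa^2/\epsilon)$\\
\hline
Underdamped, exponential Euler \cite{DRD} & $\tilde O(\kappa^{3/2}/\epsilon+\kappa^2)$\\
\hline
Underdamped, deterministic midpoint \cite{CCLZ} & $\tilde O(\kappa^{5/4}/\epsilon^{1/2})$\\
\hline
Underdamped, randomized midpoint \cite{SL,YKD} &
$\tilde O(\kappa^{7/6}/\epsilon^{1/3}+\kappa/\epsilon^{2/3})$\\
\hline
Underdamped, randomized midpoint (this analysis) & $\tilde O(\kappa/\epsilon^{2/3})$\\
\hline
\end{tabular}
\caption{Steps that suffice for error $\epsilon\sqrt{d/m}$, for several
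discretizations of Langevin diffusions.\label{tab:steps}}
\end{table}

\subsection{Contributions}

Our contribution is the analysis, which rests on three choices.
\begin{enumerate}
\item We compare the algorithm directly with a stationary diffusion and apply
the randomized quadrature rule along the stationary path. The only moments we
need are then those of the target, which one integration by parts provides.
\item We keep the full rate at which the squared distance between the two
processes decreases, which we call the \emph{dissipation}. Contraction only says
that the dissipation is at least $1/\kappa$ times the squared distance. But it
also dominates the squared differences of the velocities and of the gradients,
with no factor $\kappa$.
\item We evaluate the dissipation with a single matrix $H$, the Hessian averaged
between the computed midpoint and the stationary midpoint. An error $r$ in the
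midpoint changes the gradient by $Hr$. Since $H$ is symmetric, it can be moved
to the other side of the inner product, where the dissipation controls it. This
replaces the bias estimate and removes the term $\kappa^{7/6}/\epsilon^{1/3}$.
\end{enumerate}
Apart from calculus and elementary inequalities, we use only the existence of
the diffusion and the form of its stationary distribution. We do not treat the
parallel variant of the algorithm \cite[Theorem 4]{SL}.

\subsection{Paper Organization}

Section \ref{sec:background} reviews earlier analyses and the ideas we take from
them. Section \ref{sec:notation} fixes notation. Section \ref{sec:results}
recalls the algorithm and states the results. The proofs follow in three short
appendices: Appendix \ref{app:uld} for the diffusion, Appendix \ref{app:step}
for one step of the algorithm, and Appendix \ref{app:main} for the main theorem.

\section{Background\label{sec:background}}

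A Wasserstein bound for a Langevin algorithm usually has two ingredients: a
coupling under which the process contracts, and an estimate of the error made by
discretizing it.

\subsection{Coupling the Process}

Cheng, Chatterji, Bartlett and Jordan \cite{CCBJ} showed that two underdamped
diffusions driven by the same Brownian motion contract in the coordinates
$(x,x+v)$; see also \cite{DRD}. We use their coupling and coordinates. Our Lemma
\ref{lem:diss} is a form of their computation in which the Hessian is kept.
Contraction of discretized versions of the process is studied in
\cite{SZ,LPW,KGPD}. The inequality $H^2\preceq LH$ that we rely on is the
co-coercivity of $\nabla f$. Using it to absorb error terms is standard in convex
optimization, and related arguments appear for Hamiltonian Monte Carlo in
\cite{CV} and, with a randomized integrator, in \cite{BM}.

\subsection{Bounding the Discretization Error}

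The algorithm, and the observation that a uniformly random evaluation time
centers the quadrature error, are due to \cite{SL}. Its invariant distribution
is studied in \cite{HBE}, and \cite{CLW} shows that its order $3/2$ is optimal
for approximating paths. The work closest to ours is that of Yu, Karagulyan and
Dalalyan \cite{YKD}. For a somewhat larger friction and a Gaussian initial
velocity, they obtain explicit constants, allow a general starting position and
remove a logarithmic factor. Their proof controls the moments of the iterates
through discounted sums, and their bound keeps a term $h^3\sqrt{\kappa d/m}$ and
the restriction $h=O(\kappa^{-1/6})$. The framework of \cite{LWY} covers more
schemes and some non-convex potentials. It goes through uniform moment bounds,
finite-time error estimates and ergodicity.

The separation of the one-step error into bias and variance is known as local
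error analysis. See \cite[Chapter 5]{Chewi} for a textbook account, and
\cite{ACZ} for a version in KL divergence, applied to a variant with two
midpoints. Within this approach, one can avoid moment bounds by comparing the
gradient at the iterate with the gradient at a stationary point through the
Lipschitz condition. With the local errors of \cite{SL}, however, this adds
$O(h^4)$ times the squared distance to a recursion that contracts at rate
$h/\kappa$. It therefore requires $h=O(\kappa^{-1/3})$ and does not give the full
theorem.

Measuring the discretization error along a stationary path is an established
idea; see \cite{Dal} for the overdamped diffusion and \cite{DRD,SZ,KGPD} for the
underdamped one. Finally, other midpoint schemes achieve a better dependence on
$\epsilon$ through finer arguments \cite{SN,CCLZ}. Those upper bounds concern
different algorithms, and we do not use them.

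\section{Notations and Definitions\label{sec:notation}}

We write $|x|$ for the Euclidean norm and $\|X\|=(\E|X|^2)^{1/2}$ for the $L^2$
norm of a random vector. A pair $(x,y)$ of vectors in $\R^d$ is regarded as a
vector in $\R^{2d}$. The notation $\tilde O$ hides logarithmic factors.

\subsection{Assumptions on $f$}

As in \cite{SL}, $f:\R^d\to\R$ is twice continuously differentiable and
$0\prec mI_d\preceq\nabla^2f\preceq LI_d$. Its minimizer is $x^*$, and we put
$\kappa=L/m$ and $u=1/L$. For all $x,y\in\R^d$,
\begin{equation}
\nabla f(x)-\nabla f(y)=H(x,y)(x-y),\qquad
H(x,y)=\int_0^1\nabla^2f(y+t(x-y))\dd t.\label{eq:hess}
\end{equation}
The matrix $H(x,y)$ is symmetric with eigenvalues in $[m,L]$.

\subsection{Wasserstein Distance}

For random vectors $X$ and $Y$, the distance $W_2(X,Y)$ is the infimum of
$\|X'-Y'\|$ over all couplings $(X',Y')$ of their distributions. We bound it by
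exhibiting one coupling.

\section{Algorithm and Results\label{sec:results}}

\subsection{Underdamped Langevin Diffusion (ULD)}

Let $B$ be a standard Brownian motion in $\R^d$. ULD is the solution of
\[
\dd y(t)=w(t)\dd t,\qquad
\dd w(t)=-2w(t)\dd t-u\nabla f(y(t))\dd t+2\sqrt u\dd B_t.
\]
The drift is Lipschitz, so there is a unique strong solution. It is classical
that the distribution with density proportional to $\exp(-f(y)-\frac L2|w|^2)$
is stationary; see \cite[Chapter 6]{Pav} or \cite{CCBJ}. Throughout,
$(y(0),w(0))$ is drawn from this distribution, independently of $B$. Thus
$y(t)\sim p^*$ for every $t$.

Let $\phi(t)=\frac12(1-e^{-2t})$. On $[0,\infty)$, this function is
$1$-Lipschitz, takes values in $[0,\frac12]$, and satisfies
\begin{equation}
t-t^2\le\phi(t)\le t,\qquad\phi(t)+e^{-2t}=1-\phi(t).\label{eq:phi}
\end{equation}
By variation of constants, almost surely for all $t\ge0$,
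\begin{equation}
\begin{aligned}
y(t)&=y(0)+\phi(t)w(0)-u\int_0^t\phi(t-s)\nabla f(y(s))\dd s
+2\sqrt u\int_0^t\phi(t-s)\dd B_s,\\
w(t)&=e^{-2t}w(0)-u\int_0^te^{-2(t-s)}\nabla f(y(s))\dd s
+2\sqrt u\int_0^te^{-2(t-s)}\dd B_s.
\end{aligned}\label{eq:uld}
\end{equation}

We state the lemmas for $L=u=1$, so that $m=1/\kappa$. The general case follows
by scaling (Appendix \ref{app:main}). Suppose two solutions driven by the same
Brownian motion differ by $a$ in position and by $b$ in velocity. Then $(a,a+b)$
has derivative $(b,-b-Ha)$, with $H$ as in \eqref{eq:hess}. The rate of decrease
of $|(a,a+b)|^2$ is the dissipation
\begin{equation}
Q_H(a,b)=-2\big\langle(a,a+b),(b,-b-Ha)\big\rangle
=2|b|^2+2\langle a+b,Ha\rangle.\label{eq:Q}
\end{equation}

\begin{lem}\label{lem:diss}
Let $H$ be a symmetric matrix with eigenvalues in $[1/\kappa,1]$. For all
$a,b\in\R^d$,
\[
Q_H(a,b)\ge\frac1\kappa|(a,a+b)|^2\qquad\text{and}\qquad
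Q_H(a,b)\ge|b|^2+|Ha|^2+|H(a+b)|^2.
\]
\end{lem}

The first bound is the usual contraction. The second will absorb the
discretization error.

\subsection{Randomized Midpoint Method}

Algorithm \ref{alg} is Algorithm 1 of \cite{SL}, written with $\tau=\alpha h$.
It estimates the gradient integrals in \eqref{eq:uld} from one random time
$\tau$, at which the position is predicted with the gradient frozen at $x_n$. In
iteration $n$, $B_s$ stands for $B_{nh+s}-B_{nh}$. Given $\tau$, the three
stochastic integrals are jointly Gaussian and can be sampled exactly.

\begin{algorithm}[ht]
\caption{Randomized Midpoint Method for ULD \cite{SL}\label{alg}}
\begin{algorithmic}[1]
\FOR{$n=0,\dots,N-1$}
\STATE Draw $\tau$ uniformly from $[0,h]$, independently of all other randomness.
\STATE $\xm=x_n+\phi(\tau)v_n-u\int_0^\tau\phi(\tau-s)\nabla f(x_n)\dd s
+2\sqrt u\int_0^\tau\phi(\tau-s)\dd B_s$.
\STATE $x_{n+1}=x_n+\phi(h)v_n-uh\,\phi(h-\tau)\nabla f(\xm)
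+2\sqrt u\int_0^h\phi(h-s)\dd B_s$.
\STATE $v_{n+1}=e^{-2h}v_n-uh\,e^{-2(h-\tau)}\nabla f(\xm)
+2\sqrt u\int_0^he^{-2(h-s)}\dd B_s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We drive the algorithm and the stationary diffusion by the same Brownian motion
and track
\[
z_n=\big(x_n-y(nh),\ x_n+v_n-y(nh)-w(nh)\big).
\]

\begin{lem}\label{lem:step}
Let $L=1$ and $0<h\le\frac1{20}$. For any starting point $(x_0,v_0)\in\R^{2d}$
and every $n\ge0$,
\[
\|z_{n+1}\|^2\le\left(1-\frac h{2\kappa}\right)\|z_n\|^2+8h^4d.
\]
\end{lem}

Each step thus adds $O(h^4d)$ to the squared distance, and the recursion forgets
it after $O(\kappa/h)$ steps. The accumulated squared error is
$O(\kappa h^3d)=O(h^3d/m)$, so we can take $h$ of order $\epsilon^{2/3}$.

\begin{thm}[Main Result]\label{thm:main}
Let $f$ be twice continuously differentiable with
$0\prec mI_d\preceq\nabla^2f\preceq LI_d$, and let $Y\sim p^*$. Run Algorithm
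\ref{alg} from $x_0=x^*$ and $v_0=0$ with step size $0<h\le\frac1{20}$. Then,
for every $N\ge0$,
\begin{equation}
W_2(x_N,Y)^2\le\left(3e^{-Nh/(2\kappa)}+16h^3\right)\frac dm.\label{eq:main}
\end{equation}
In particular, for any $0<\epsilon<1$, we have $W_2(x_N,Y)\le\epsilon\sqrt{d/m}$
whenever
\begin{equation}
h\le\min\left(\frac1{20},\frac{\epsilon^{2/3}}3\right)\qquad\text{and}\qquad
N\ge\frac{2\kappa}h\log\frac{20}{\epsilon^2}.\label{eq:choice}
\end{equation}
With the largest such $h$, it suffices to run
$O(\kappa\epsilon^{-2/3}\log\frac2\epsilon)$ iterations. Each iteration
evaluates $\nabla f$ twice.
\end{thm}

To recover Theorem 3 of \cite{SL}, note that it takes
$N=\frac{2\kappa}h\log\frac{20}{\epsilon^2}$, which we round up, and
\[
h=C\min\left(\frac{\epsilon^{1/3}}{\kappa^{1/6}}\log^{-1/6}\frac1\epsilon,\
\epsilon^{2/3}\log^{-1/3}\frac1\epsilon\right)
\]
for a small constant $C$. Its proof also assumes $h\le\frac1{20}$, through
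\cite[Lemma 2]{SL}.\footnote{This cap matters only for $\epsilon$ near $1$,
where the displayed formula tends to infinity. Some cap is necessary there. For
$f(x)=|x|^2/2$, the uncapped formula would prescribe a single step whose output
has variance tending to infinity.} Let $C\le\frac1{20}$. If $\epsilon\le1/e$,
then $h\le\epsilon^{2/3}/20$, so \eqref{eq:choice} holds. If $\epsilon>1/e$,
then $\epsilon^{2/3}/3>\frac1{20}$, so \eqref{eq:choice} allows every
$h\le\frac1{20}$. Hence these parameters give error at most $\epsilon\sqrt{d/m}$
in $\tilde O(\kappa^{7/6}/\epsilon^{1/3}+\kappa/\epsilon^{2/3})$ iterations, as
stated there.

\appendix

\section{Properties of the ULD\label{app:uld}}

In this appendix and the next, $L=1$. We first bound the dissipation.

\begin{proof}[Proof of Lemma \ref{lem:diss}]
Let $c=a+b$. Then
\[
Q_H(a,b)=2|b|^2-b^THb+a^THa+c^THc\ge|b|^2+a^THa+c^THc,
\]
where the first step expands $b^THb=(c-a)^TH(c-a)$ and the second uses
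$H\preceq I_d$. The two claims now follow from $H\succeq I_d/\kappa$ and
$H\succeq H^2$, respectively.
\end{proof}

We also need the following standard moment bounds \cite{Dal,DM}.

\begin{lem}\label{lem:stat}
For all $s,t\ge0$, the stationary diffusion satisfies
\[
\|y(t)-x^*\|^2\le\kappa d,\qquad\|\nabla f(y(t))\|^2\le d,\qquad
\|y(t)-y(s)\|\le|t-s|\sqrt d.
\]
\end{lem}

\begin{proof}
Let $Y\sim p^*$ and $H=H(Y,x^*)$, so that $\nabla f(Y)=H(Y-x^*)$. Since $p^*$
has Gaussian tails, integration by parts gives
\[
\E\left[(Y-x^*)^TH(Y-x^*)\right]=\E\langle\nabla f(Y),Y-x^*\rangle=d.
\]
The first two bounds again follow from $H\succeq I_d/\kappa$ and
$H\succeq H^2$. The third holds because $y'=w$ and $\|w(t)\|=\sqrt d$ for all
$t$.
\end{proof}

\section{Discretization Error of Algorithm \ref{alg}\label{app:step}}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Fix $n$ and measure time from $nh$. The time $\tau$ of this iteration is
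independent of $(x_n,v_n)$ and the path $(y,w)$ taken together. Since $\nabla f$
is Lipschitz, induction on $n$ shows that all random vectors below are square
integrable. Define
\[
a=x_n-y(0),\qquad b=v_n-w(0),\qquad r=\xm-y(\tau)-a,\qquad H=H(\xm,y(\tau)).
\]
Then $z_n=(a,a+b)$, and by \eqref{eq:hess},
\begin{equation}
\nabla f(\xm)=\nabla f(y(\tau))+H(a+r).\label{eq:grad}
\end{equation}
Let $S=\E\,Q_H(a,b)$ and $M=(S+h^3d)^{1/2}$. The matrix $H$ is random, but Lemma
\ref{lem:diss} holds for each outcome, so
\begin{equation}
\|z_n\|^2\le\kappa S,\qquad\|b\|^2+\|Ha\|^2+\|H(a+b)\|^2\le M^2.\label{eq:S}
\end{equation}

Let $K(s)$ be the linear map
$\zeta\mapsto\big(\phi(h-s)\zeta,\,(1-\phi(h-s))\zeta\big)$ from $\R^d$ to
$\R^{2d}$. Subtract \eqref{eq:uld} at $t=h$ from lines 4 and 5 of the algorithm.
The stochastic integrals cancel, and the identity in \eqref{eq:phi} gives
\[
z_{n+1}=z_n+\phi(h)(b,-b)-hK(\tau)\nabla f(\xm)+\int_0^hK(s)\nabla f(y(s))\dd s.
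\]
By \eqref{eq:grad}, this reads $z_{n+1}=z_n+\Delta+\xi$, where
\begin{align*}
\xi&=\int_0^h\big[K(s)\nabla f(y(s))-K(\tau)\nabla f(y(\tau))\big]\dd s,\\
\Delta&=h(b,-b-Ha)+(q,-q)-h(0,Hr),\\
q&=(\phi(h)-h)b-h\phi(h-\tau)H(a+r).
\end{align*}
We bound $\xi$, then $r$ and $q$, and then expand $\|z_{n+1}\|^2$.

\medskip\noindent\emph{The quadrature error.}
Averaging $\xi$ over $\tau$ gives zero, so $\E\langle z_n,\xi\rangle=0$. In
operator norm, $K(s)$ is bounded by $1$ and is $\sqrt2$-Lipschitz in $s$. By
Lemma \ref{lem:stat}, for fixed $s,t\in[0,h]$,
\[
\|K(s)\nabla f(y(s))-K(t)\nabla f(y(t))\|\le(1+\sqrt2)\,|s-t|\sqrt d.
\]
Condition on $\tau=t$ and integrate over $s$. Since
$\int_0^h|s-t|\dd s\le h^2/2$, we get
\begin{equation}
\|\xi\|^2\le\tfrac14(1+\sqrt2)^2h^4d\le\tfrac32h^4d.\label{eq:xi}
\end{equation}

\medskip\noindent\emph{The midpoint error.}
Subtracting \eqref{eq:uld} at $t=\tau$ from line 3 gives
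\[
r=\phi(\tau)b-\int_0^\tau\phi(\tau-s)\big[\nabla f(x_n)-\nabla f(y(s))\big]\dd s,
\]
so $|r|\le h|b|+\int_0^h(h-s)\,|\nabla f(x_n)-\nabla f(y(s))|\dd s$. For fixed
$s\in[0,h]$,
\begin{align*}
\|\nabla f(x_n)-\nabla f(y(s))\|
&\le\|x_n-\xm\|+\|H(a+r)\|+\|y(\tau)-y(s)\|\\
&\le2\|r\|+\|Ha\|+2h\sqrt d,
\end{align*}
where the first step passes through $\nabla f(\xm)$ and $\nabla f(y(\tau))$
using \eqref{eq:grad}, and the second uses $\xm-x_n=r+y(\tau)-y(0)$ and Lemma
\ref{lem:stat}. Therefore, by \eqref{eq:S} and $h^{3/2}\sqrt d\le M$,
\[
(1-h^2)\|r\|\le h\|b\|+\tfrac12h^2\|Ha\|+h^3\sqrt d
\le\left(1+\tfrac h2+\sqrt h\right)hM.
\]
Since $h\le\frac1{20}$, this gives the first of the bounds
\begin{equation}
\|r\|\le\tfrac32hM,\qquad\|q\|\le\tfrac32h^2M.\label{eq:rq}
\end{equation}
The second follows from the first, because \eqref{eq:phi} and \eqref{eq:S} give
\[
\|q\|\le h^2\big(\|b\|+\|Ha\|+\|r\|\big)\le\left(\sqrt2+\tfrac32h\right)h^2M.
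\]

\medskip\noindent\emph{Expanding the square.}
We have
\begin{align*}
2\E\langle z_n,\Delta\rangle
&=-hS-2\E\langle b,q\rangle-2h\E\langle H(a+b),r\rangle\\
&\le-hS+3h^2M\big(\|b\|+\|H(a+b)\|\big)\\
&\le-hS+5h^2M^2,
\end{align*}
where the first step uses \eqref{eq:Q} and the symmetry of $H$, the second uses
the Cauchy--Schwarz inequality and \eqref{eq:rq}, and the third uses
\eqref{eq:S} and $3\sqrt2\le5$. Also,
$\|(b,-b-Ha)\|^2\le3\|b\|^2+2\|Ha\|^2\le3M^2$, so by \eqref{eq:rq},
\[
\|\Delta\|\le\sqrt3\,hM+\tfrac32(\sqrt2+1)h^2M\le2hM.
\]
Putting these together,
\begin{align*}
\|z_{n+1}\|^2
&=\|z_n\|^2+2\E\langle z_n,\Delta\rangle+\|\Delta+\xi\|^2\\
&\le\|z_n\|^2-hS+10h^2M^2+\tfrac{15}2h^4d\\
&\le\|z_n\|^2-\tfrac h2S+8h^4d,
\end{align*}
where the first step uses $\E\langle z_n,\xi\rangle=0$, the second uses
$\|\Delta+\xi\|^2\le\frac54\|\Delta\|^2+5\|\xi\|^2$ and \eqref{eq:xi}, and the
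third uses $M^2=S+h^3d$ and $10h\le\frac12$. The lemma follows because
$S\ge\|z_n\|^2/\kappa$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}\label{app:main}}

\begin{proof}
Multiply all positions and velocities by $\sqrt L$ and replace $f$ by
$f(\cdot/\sqrt L)$. This turns the diffusion and the algorithm into their
versions with $L=u=1$, and it leaves $h$, $\kappa$ and $mW_2(x_N,Y)^2$
unchanged. So we may assume $L=1$ and $d/m=\kappa d$.

The vector $w(0)$ is standard Gaussian and independent of $y(0)$. By Lemma
\ref{lem:stat},
\[
\|z_0\|^2=2\|y(0)-x^*\|^2+d\le3\kappa d.
\]
Since $y(Nh)\sim p^*$, iterating Lemma \ref{lem:step} gives
\[
W_2(x_N,Y)^2\le\|z_N\|^2
\le e^{-Nh/(2\kappa)}\cdot3\kappa d+\frac{2\kappa}h\cdot8h^4d,
\]
which is \eqref{eq:main}. Under \eqref{eq:choice}, the right side is at most
$\left(\frac3{20}+\frac{16}{27}\right)\epsilon^2\kappa d\le\epsilon^2d/m$.
Finally, iteration $n$ evaluates $\nabla f$ only at $x_n$ and $\xm$.
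\end{proof}

\end{document}
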